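# A DICHOTOMY BETWEEN ASYMPTOTIC MINIMAX CHARACTER AND STEIN'S PHENOMENON FOR THE NORMAL MEAN IN AN ARBITRARY NORM

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $Y$ be normal in $R^m$ with identity covariance and with mean in the Euclidean ball of radius $\rho$. This is the local limiting form of the multinomial estimation problem. We determine when $Y$ is asymptotically minimax, allowing the dimension, the radius and the weight function to vary together in any way. The weight functions are symmetric and convex and obey a uniform growth condition, which holds for all norms and their fixed powers. The answer is that $Y$ is asymptotically minimax if and only if asymptotically all of its risk is carried by a linear subspace of dimension $o(\rho^2)$. Thus the classical reduction to a subproblem of low dimension succeeds whenever the conclusion is true.

Section 1 gives the definitions and Section 2 two lemmas. Section 3 constructs a nonlinear estimator which improves on $Y$ when there is no such subspace. Section 4 proves the criterion, with bounds that do not involve $m$. Section 5 proves a James–Stein theorem for powers of arbitrary norms. If no subspace of dimension $k$ carries more than a fraction $1-\gamma$ of the risk, and $k\ge C/\gamma^2$, then some estimator has smaller risk than $Y$ at every point of $R^m$. On the ball of radius $\sqrt k$ it saves a fraction of the risk depending only on $\gamma$ and the power. Section 6 shows, for norms, that asymptotically half of the risk can be saved if subspaces of dimension $\lceil\rho^2\rceil$ carry a negligible part of it, and that one half is best possible. Section 7 transfers the criterion to the local multinomial problem, and shows by an example that its analogue fails for the unrestricted multinomial problem.

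**1. Introduction and Preliminaries.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean length and inner product, and $Z$, $g$ for independent standard normal vectors in $R^m$. One observes $Y=\theta+Z$. A *weight function* is an even convex function $\omega:R^m\to[0,\infty)$, not identically zero, with $\omega(0)=0$, for which

$$\kappa=E\omega(2Z)/E\omega(Z)$$

is defined and finite. Always $\kappa\ge2$. The word "norm" will include seminorms. If $\omega=\|\cdot\|^q$ for a norm and some $q\ge1$, then $\kappa=2^q$.

The risk of $Y$ and the minimax risk on the ball of radius $\rho>0$ are

$$R=E\omega(Z),\qquad M(\rho)=\inf_T\sup_{|\theta|\le\rho}E\omega(T-\theta).$$

The infimum is over all estimators, randomized or not. For integers $k\ge0$ put

$$R_k=\max\{E\omega(\Pi Z):\ \Pi\text{ an orthogonal projection of rank}\le k\}.$$

By Jensen's inequality $0=R_0\le R_1\le\cdots\le R$. Finally let

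$$\delta(\rho)=\min_{k\ge0}\ \max\left(\frac{k}{\rho^2},\ 1-\frac{R_k}{R}\right).\tag{1.1}$$

This number lies in $(0,1]$. It is small exactly when a subspace of dimension much less than $\rho^2$ carries nearly all of the risk. We shall prove that $1-M(\rho)/R$ is small if and only if $\delta(\rho)$ is small.

Dvoretzky, Kiefer and Wolfowitz [1] established the asymptotic minimax character of the sample distribution function by finding a multinomial subproblem of nearly the same difficulty and placing a nearly flat a priori distribution on it. In their last section they consider the limiting normal problem for general symmetric convex functionals, and that is our setting. Stein [2] proposed a related principle of hardest parametric subproblems. The method became the local asymptotic minimax theorem of Hájek [3] and Le Cam [4]; see Millar [5] for distribution functions. In our notation that theorem says that $M(\rho)\to R$ as $\rho\to\infty$ for *fixed* $\omega$. The sufficiency of our condition is a quantitative form of the same argument.

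How large $\rho$ must be is known for particular losses, among them quadratic loss [6], [7] and sums of powers of the coordinates [8]. Han, Jiao and Weissman [9] study the multinomial problem with many cells under $\ell_1$ loss. Ma and Wu [10] obtain minimax risks up to constant factors for unitarily invariant norms. We know of no earlier necessary and sufficient condition for a general norm. The difficulty is that a nearly least favorable distribution might be supported on a sparse or curved set unlike any subspace. Such distributions can in fact give Bayes risks of larger order than subspaces do (Section 6). Our theorem says that they cannot bring the Bayes risk close to $R$ unless a subspace does so too.

On the side of improvement, James and Stein [11] treated quadratic loss. Brown [12] proved inadmissibility in three or more dimensions for a wide class of losses, but without a bound on the gain that is uniform in the loss and the dimension. Explicit improvements are known for polynomial losses [13] and for concave functions of squared error [14]. For a general norm one cannot simply multiply $Y$ by a constant. In the maximum norm, for example, the resulting bias is proportional to $\rho$, while $R$ is only of order $\sqrt{\log m}$.

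We record two elementary facts. Let $A$ be a random symmetric matrix, independent of $Z$, with $0\le A\le I$. Then $A=\int_0^1\Pi_t\,dt$, where $\Pi_t$ projects on the eigenvectors with eigenvalue greater than $t$, and $\int_0^1\operatorname{rank}\Pi_t\,dt=\operatorname{tr}A$. By convexity there is an integer-valued random variable $\nu\ge0$ with

$$E\nu=E\operatorname{tr}A,\qquad E\omega(AZ)\le ER_\nu\le R.\tag{1.2}$$

Markov's inequality then gives

$$E\omega(AZ)\le\tfrac12(R+R_k)\qquad\text{if }E\operatorname{tr}A\le\tfrac12(k+1).\tag{1.3}$$

Second, $\omega(ax)\le\omega(x)+(a-1)\omega(2x)$ for $1\le a\le2$. Applying (1.2) to $\omega(2\,\cdot)$, we get

$$E\omega(aAZ)\le E\omega(AZ)+(a-1)\kappa R\qquad(1\le a\le2).\tag{1.4}$$

**2. Two Lemmas.** The first lemma is the rotation argument of Maurey and Pisier [15], stopped at a small angle so that its constant is close to one. The second combines the usual optimality inequality for penalized least squares with Stein's identity [16].

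Let $h$ be a locally Lipschitz map from $R^m$ to a Euclidean space, whose derivative $h'$ grows at most polynomially. For $L\ge1$ define

$$S_Lh(y)=L\,Eh\big(y/L+\sqrt{1-L^{-2}}\,g\big).$$

The operator $S_L$ is linear and leaves the identity map unchanged. Given $\theta$, we write $u=\theta/L$ and

$$S_Lh(Y)=L\,Eh(u+g)+F_h.\tag{2.1}$$

Thus $F_h$ has mean zero.

LEMMA 1. *For every nonnegative convex function $f$ on the range space of $h$,*

$$Ef(F_h)\le Ef\big(a_L\,h'(u+g)Z\big),\qquad a_L=L\arcsin(1/L)\le\min(\pi/2,\ 1+L^{-2}).$$

PROOF. Let $\alpha=\arcsin(1/L)$, and put

$$g_\psi=g\cos\psi+Z\sin\psi,\qquad \dot g_\psi=-g\sin\psi+Z\cos\psi.$$

For each $\psi$ the pair $(g_\psi,\dot g_\psi)$ has the law of $(g,Z)$. By Fubini's theorem, with probability one $h$ is differentiable at $u+g_\psi$ for almost all $\psi$. Hence

$$F_h=L\,E\{h(u+g_\alpha)-h(u+g_0)\mid Z\}=E\left\{\frac1\alpha\int_0^\alpha a_L\,h'(u+g_\psi)\dot g_\psi\,d\psi\ \Big|\ Z\right\}.$$

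Jensen's inequality completes the proof.

Next let $\varphi:R^m\to[0,\infty)$ be convex. Let $V(y)$ be the point $v$ which minimizes

$$\tfrac12|y-v|^2+\varphi(v),\tag{2.2}$$

and let $D(y)=y-V(y)$. We use the following standard facts (Moreau [17]). The maps $V$ and $D$ have Lipschitz constant at most one. The vector $D(y)$ is a subgradient of $\varphi$ at $V(y)$. The minimum of (2.2) is a convex function of $y$ with gradient $D$. Consequently $A=D'$ exists almost everywhere, is symmetric, and satisfies $0\le A\le I$.

LEMMA 2. *For every $u\in R^m$ and $r\ge1$,*

$$E\varphi(V(u+g))+(r-1)E\operatorname{tr}A(u+g)\le E\varphi(rg)+\tfrac14|u|^2.$$

PROOF. Evaluate $V$ and $D$ at $u+g$. Since $rg-V=(r-1)g+D-u$,

$$\varphi(rg)\ge\varphi(V)+\langle D,rg-V\rangle\ge\varphi(V)+(r-1)\langle D,g\rangle-\tfrac14|u|^2.$$

Integration by parts gives $E\langle D,g\rangle=E\operatorname{tr}A$, and the lemma follows.

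**3. Improvement on the observation for a general convex weight function.** The following theorem contains the necessity of our condition.

THEOREM 3. *Let $\omega$ be a weight function, and suppose that $R_k\le(1-\gamma)R$ for some integer $k\ge0$ and some $0<\gamma\le1$. Then for every $\rho>0$,*

$$1-\frac{M(\rho)}R\ \ge\ \frac{\gamma^2}{512\,\kappa}\,\min\left(\frac{k+1}{\rho^2},\ \frac{\gamma}{4\kappa}\right).\tag{3.1}$$

The idea is to move a short way from $Y$ toward a second estimator. A bias $v$ costs

$$\Psi(v)=E\omega(Z+v)-R,$$

and we take $\Psi$ itself as the penalty in (2.2). Although $\Psi$ may have a very sharp corner in particular directions, it is of second order on the average over normal vectors. Lemma 2 converts this into two conclusions: the second estimator has an inexpensive bias, and its derivative has small trace. By Lemma 1, its random part then costs little more than a mixture of projections of low rank.

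PROOF OF THEOREM 3. The function $\Psi$ is finite, even and convex, and $\Psi(0)=0$. It is therefore nonnegative. Since $Z+bg$ has the law of $\sqrt{1+b^2}\,Z$, (1.4) gives

$$E\Psi(bg)\le\tfrac12b^2\kappa R\qquad(0\le b\le1).\tag{3.2}$$

Put

$$L^2=\max\left(\frac{\rho^2}{k+1},\frac{4\kappa}\gamma\right),\qquad t=\frac{\gamma}{32\kappa L^2},\qquad s=\frac t{1+t},\qquad\lambda=\frac{k+1}{8t^2L^2\kappa R}.$$

Take $\varphi(v)=\lambda\Psi(tLv)$ in (2.2), and use the estimator

$$T=Y-s\,S_LV(Y).$$

Let $|\theta|\le\rho$, so that $|u|^2\le k+1$. By (3.2), $E\varphi(2g)\le(k+1)/4$. Lemma 2 with $r=2$ therefore yields

$$E\varphi(V(u+g))+E\operatorname{tr}A(u+g)\le\tfrac12(k+1).\tag{3.3}$$

Both terms on the left are nonnegative.

Write $\beta=EV(u+g)$. Since $V+D$ is the identity, $F_V=Z-F_D$, and (2.1) gives

$$T-\theta=(1-s)(Z-tL\beta)+sF_D.\tag{3.4}$$

By Jensen's inequality and (3.3),

$$E\omega(Z-tL\beta)=R+\varphi(\beta)/\lambda\le R+4t^2L^2\kappa R.$$

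By Lemma 1, (1.4), (1.3) and (3.3),

$$E\omega(F_D)\le\tfrac12(R+R_k)+\kappa R/L^2\le(1-\gamma/4)R.$$

Apply the convexity of $\omega$ to (3.4), and note that $(1-s)t=s$. We obtain

$$E\omega(T-\theta)\le R\,(1+4stL^2\kappa-s\gamma/4)=R\,(1-s\gamma/8).$$

Since $s\ge t/2$, this proves (3.1).

We remark that the same bound holds for the average risk of $T$ under any a priori distribution with $E|\theta|^2\le\rho^2$. Indeed (3.3) then holds on the average over $\theta$, and the rest of the proof is unchanged.

**4. A necessary and sufficient condition for asymptotic minimax character.** We now combine Theorem 3 with a Bayes argument.

THEOREM 4. *There is an absolute constant $C$ such that for every $m$, every weight function and every $\rho>0$, with $\delta=\delta(\rho)$,*

$$\frac{\delta^3}{2048\,\kappa^2}\ \le\ 1-\frac{M(\rho)}R\ \le\ C\kappa\,\delta\log\frac e\delta.\tag{4.1}$$

COROLLARY 4. *Consider any sequence of problems $(m,\omega,\rho)$ along which $\kappa$ is bounded. Then $M(\rho)/R\to1$ if and only if there are integers $k$ with $k/\rho^2\to0$ and $R_k/R\to1$.*

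The powers of $\delta$ on the two sides of (4.1) differ, so the theorem does not in general give the exact rate of convergence.

PROOF OF THEOREM 4. Let $k$ be the largest integer strictly less than $\delta\rho^2$. By (1.1), $R_k\le(1-\delta)R$. Also $(k+1)/\rho^2\ge\delta$. Theorem 3 with $\gamma=\delta$ gives the left inequality.

For the right inequality we may assume that $\delta$ is less than a small absolute constant. Now let $k$ attain the minimum in (1.1). Then $k\ge1$ and $\rho^2\ge k/\delta$, and there is a projection $\Pi$ of rank at most $k$ with $E\omega(\Pi Z)\ge(1-\delta)R$. Give $\theta$ the distribution $N(0,\tau^2\Pi)$, where

$$\tau^{-2}=16\,\delta\log(1/\delta).$$

Write $\theta=\mu+U$ with $\mu=E(\theta\mid Y)$. The vector $U$ is independent of $Y$ and has law $N(0,\sigma^2\Pi)$, where $\sigma^2=\tau^2/(1+\tau^2)$.

For any estimator $T$ we have $\omega(T-\mu-U)+\omega(T-\mu+U)\ge2\omega(U)$; this is the symmetry argument of Section 7 of [1]. On the event where $|\mu|\le\rho/2$ and $|U|\le\rho/2$, the parameter lies in the ball. Hence

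$$M(\rho)\ge P\{|\mu|\le\rho/2\}\ E\{\omega(U);\ |U|\le\rho/2\}.\tag{4.2}$$

The covariance of $\mu$ is at most $\tau^2\Pi$, so

$$P\{|\mu|>\rho/2\}\le2^{k/2}e^{-\rho^2/(16\tau^2)}\le(\sqrt2\,\delta)^k\le2\delta.$$

On the range of $\Pi$, the density of $U$ at $x$ is at most $2^ke^{-3|x|^2/8}$ times that of $2U$. For small $\delta$ it follows that

$$E\{\omega(U);\ |U|>\rho/2\}\le\big(2e^{-3/(32\delta)}\big)^k\kappa R\le\delta\kappa R.$$

Finally, (1.4) with $A=\sigma\Pi$ and $a=1/\sigma\le1+\tfrac12\tau^{-2}$ gives

$$E\omega(U)\ge\big(1-\delta-8\kappa\delta\log(1/\delta)\big)R.$$

Substitution of these three estimates in (4.2) completes the proof.

**5. Improvement at every parameter point.** The estimator of Section 3 may be worse than $Y$ outside the ball. For powers of norms this can be avoided. In this section $c$ and $C$, with or without subscripts, denote positive constants depending only on the power $q$.

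THEOREM 5. *Let $\omega=\|\cdot\|^q$, where $\|\cdot\|$ is any nonzero norm on $R^m$ and $q\ge1$. Suppose that $0<\gamma\le1$ and that $R_k\le(1-\gamma)R$ for some $k\ge C/\gamma^2$. Then there is an estimator $T$ such that*

$$E\|T-\theta\|^q\le R\left(1-\frac{c\,\gamma^{9/2}}{(1+|\theta|^2/k)^2}\right)\qquad\text{for all }\theta\in R^m.\tag{5.1}$$

Some lower bound on $k$ is needed, since $Y$ is admissible for squared error in dimensions one and two.

COROLLARY 5. *Fix $q$, and consider any sequence of norms and radii with $\rho\to\infty$. Exactly one of the following holds.*

(a) *$\delta(\rho)\to0$, and $Y$ is asymptotically minimax on the balls.*

(b) *Along a subsequence there are estimators with risk less than $R$ everywhere and at most $(1-\epsilon)R$ on the balls, for a fixed $\epsilon>0$.*

Indeed, if $\delta(\rho)\to0$, Theorem 4 gives (a) and excludes (b). Otherwise $\delta(\rho)>\gamma$ along a subsequence, for some $\gamma>0$, and Theorem 5 applies with $k=\lfloor\gamma\rho^2\rfloor$.

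To prove the theorem we multiply the correction by a slowly varying factor which switches it off far from the origin. We then average over a geometric sequence of scales, so that the small loss incurred at one scale is paid for by the gain at a larger one.

PROOF OF THEOREM 5. For a random vector $X$ write $[X]=(E\|X\|^q)^{1/q}$, and normalize so that $[Z]=1$. For a real random variable, $\|\cdot\|_{L_q}$ has its usual meaning.

*An auxiliary norm.* In this proof let $\Psi(v)=[Z+v]-1$. This function is even and convex, $0\le\Psi(v)\le\|v\|$, and

$$E\Psi(bg)\le\sqrt{1+b^2}-1\le b^2/2.$$

Consider the symmetric convex set

$$B=\Big\{v:\ \|v\|+\sum_{j\ge0}8^j\,\Psi(4^{-j}v)\le8\Big\}.$$

At $v=g$ the expression in the braces has expectation at most $2$, so $P\{g\in B\}\ge3/4$. Let $|\cdot|_B$ be the norm with unit ball $B$. Fernique's inequality [18] gives $P\{|g|_B>x\}\le Ce^{-cx^2}$, with absolute constants, for every symmetric convex set of probability at least $3/4$. Moreover

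$$\|v\|\le8|v|_B,\qquad\Psi(v)\le64\,|v|_B^{3/2}.\tag{5.2}$$

The first inequality is clear. For the second, if $4^{-j-1}<|v|_B\le4^{-j}$ with $j\ge0$, then $\Psi(v)\le8^{1-j}$. In the remaining cases use $\Psi(v)\le\|v\|$.

Take $\varphi(v)=\tfrac12\lambda|v|_B^2$ in (2.2), with $\lambda$ to be chosen, and write the minimum as $\tfrac12\lambda N(y)^2$. Then $N$ is a norm, and

$$N(y)\le\min(|y|_B,\ |y|/\sqrt\lambda),\qquad|V(y)|_B\le N(y).\tag{5.3}$$

Since $D$ is the gradient of $\tfrac12\lambda N^2$, we have $\langle D(y),x\rangle\le\lambda N(y)N(x)$. Hence, when $N(u)\le1$,

$$E\operatorname{tr}A(u+g)=E\langle D(u+g),g\rangle\le\lambda E\{(1+|g|_B)|g|_B\}\le C_0\lambda.$$

Choose $\lambda=k/(2C_0)$. By (1.2) and (1.3), for all $u$,

$$[A(u+g)Z]\le1-\frac\gamma{2q}\,1\{N(u)\le1\}.\tag{5.4}$$

*One scale.* Let $0<\eta\le1/2$, and suppose that $\lambda\ge\eta^{-2}$ and $L\ge\eta^{-1/2}$. Put

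$$\chi=e^{-N},\qquad s=\eta^2/L^3,\qquad T_L=Y-s\,S_L(\chi V)(Y).$$

Fix $\theta$, let $u=\theta/L$, and write

$$w=E\chi(u+g),\qquad\beta=E(\chi V)(u+g),\qquad H=(1+N(u))e^{-N(u)}.$$

We have $|N(u+g)-N(u)|\le|g|_B$. Fernique's inequality therefore gives

$$ce^{-N(u)}\le w\le CH,\qquad\big\|\big((1+N)\chi\big)(u+g)\big\|_{L_q}\le CH.\tag{5.5}$$

With $h=(\chi-w)V$, formula (2.1) yields

$$T_L-\theta=\{(1-sw)Z-sL\beta\}+swF_D-sF_h.\tag{5.6}$$

We estimate the three terms in turn. By (5.3) and (5.5), $|\beta|_B\le\min(1,CH)$. Also $(sL)^{3/2}=s\eta$ and $sw\le1/2$. Thus (5.2) gives

$$[(1-sw)Z-sL\beta]=(1-sw)\left\{1+\Psi\Big(\frac{sL\beta}{1-sw}\Big)\right\}\le1-sw+Cs\eta H.$$

By Lemma 1 and (5.4),

$$[F_D]\le1+\eta-\frac\gamma{2q}\,1\{N(u)\le1\}.$$

For the last term, with all functions evaluated at $u+g$,

$$h'Z=(\chi-w)(I-A)Z+V\langle\nabla\chi,Z\rangle.$$

By (5.2) and (5.3), $|\nabla\chi|\le\eta\chi$ and $\|V\|\le8N$. Lemma 1 with $L=1$, applied to the real function $\chi$ at the point $u$, gives $\|\chi-w\|_{L_q}\le C\eta H$. Conditionally on $g$, we apply (1.2) to $I-A$ and note that $\langle\nabla\chi,Z\rangle$ is normal with standard deviation at most $\eta\chi$. Together with (5.5) and Lemma 1 this gives

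$$[F_h]\le\tfrac\pi2[h'Z]\le C\eta H.$$

Adding the three estimates in (5.6), and using (5.5), we have

$$[T_L-\theta]\le1+s\big(C\eta H-c\gamma\,1\{N(u)\le1\}\big).\tag{5.7}$$

*All scales.* Let $L_j=2^j\eta^{-1/2}$ and

$$T=\sum_{j\ge0}2^{-j-1}T_{L_j}.$$

The series converges because $|V(y)|\le|y|$. Put $x=\eta^{1/2}N(\theta)$. At the $j$th scale, $N(u)=2^{-j}x$ and $s=\eta^{7/2}8^{-j}$. For all $x\ge0$,

$$\sum_{j\ge0}16^{-j}(1+2^{-j}x)e^{-2^{-j}x}\le\frac C{(1+x)^4},\qquad\sum_{j\ge0}16^{-j}\,1\{2^j\ge x\}\ge\frac c{(1+x)^4}.$$

Hence (5.7) and the triangle inequality give

$$[T-\theta]\le1+\eta^{7/2}\,\frac{C_1\eta-c_1\gamma}{(1+x)^4},$$

where we may take $c_1\le C_1$. Choose $\eta=c_1\gamma/(2C_1)$. The requirement $\lambda\ge\eta^{-2}$ is then the hypothesis $k\ge C/\gamma^2$. Finally $x\le C|\theta|/\sqrt k$ by (5.3), and $[T-\theta]^q\le[T-\theta]$ since $[T-\theta]\le1$. This proves (5.1).

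**6. Weight functions which are norms; examples.** When subspaces of dimension about $\rho^2$ carry a negligible part of the risk, the gain that can be guaranteed has an exact value.

THEOREM 6. *Let $\omega$ be a norm. For every integer $k\ge\rho^2$,*

$$M(\rho)\le\tfrac12\left(1+\rho^2/k\right)R+\pi R_k.\tag{6.1}$$

*Consequently $\limsup M(\rho)/R\le1/2$ along any sequence for which $R_{\lceil\rho^2\rceil}/R\to0$. The constant $1/2$ cannot be lowered.*

PROOF. Take $\varphi(v)=k\|v\|/(4R)$ in (2.2), and let $T=Y-\tfrac12V(Y)$. Lemma 2, with $r=1$ and with $r=2$, gives for $|\theta|\le\rho$

$$E\|V(\theta+g)\|\le(1+\rho^2/k)R,\qquad E\operatorname{tr}A(\theta+g)\le k.$$

A projection of rank $\nu$ is a sum of $\lceil\nu/k\rceil$ projections of rank at most $k$, so

$$R_\nu\le\lceil\nu/k\rceil R_k.\tag{6.2}$$

Hence $E\|A(\theta+g)Z\|\le2R_k$ by (1.2). Now

$$T-\theta=\tfrac12\{D(\theta+Z)-D(\theta-Z)\}-\tfrac12V(\theta-Z).$$

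The expected norm of the first term is at most $E\|D(Y)-ED(Y)\|$. By Lemma 1 with $L=1$, this is at most $\pi R_k$. That proves (6.1). The limiting statement follows from (6.2) on taking $k=j\lceil\rho^2\rceil$, with $j\to\infty$ slowly. Sharpness is shown in the second example below.

*Sums of powers.* Let $\omega(x)=\sum|x_i|^q$ with $q\ge1$ fixed. If $\Pi$ has rank at most $k$, the variances $\sigma_i^2$ of the coordinates of $\Pi Z$ are at most one and sum to at most $k$. Therefore $R_k/R\le(k/m)^{\min(1,q/2)}$ for $k\le m$. Corollary 4 gives the familiar condition $\rho^2/m\to\infty$.

*The maximum norm.* Let $m\to\infty$, so that $R\sim\sqrt{2\log m}$. With the same notation,

$$E\cosh\big(t\|\Pi Z\|_\infty\big)-1\le\sum_i\big(e^{t^2\sigma_i^2/2}-1\big)\le ke^{t^2/2}.$$

Hence $R_k\le\sqrt{2\log(4k)}$ for $k\ge1$. Coordinate projections attain this bound asymptotically as $k\to\infty$ with $k\le m$. Thus $Y$ is asymptotically minimax if and only if $\rho^2\ge m^{1-o(1)}$.

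Now take $\rho=\sqrt{2\log m}$, so that $R_{\lceil\rho^2\rceil}=O(\sqrt{\log\log m})=o(R)$. Let $a=(1-\epsilon)\rho$. It is a standard fact that $m^{-1}\sum_i\exp(aZ_i-a^2/2)\to1$ in probability. So $\theta=0$ is asymptotically indistinguishable from the alternative that one randomly chosen coordinate equals $a$. The triangle inequality gives $M(\rho)\ge(1-o(1))a/2$. With (6.1), this shows that $M(\rho)/R\to1/2$.

*The operator norm.* Let $Y$ be a $d\times d$ matrix, with $|\cdot|$ the Frobenius norm and $\omega$ the operator norm, and let $d\to\infty$. Then $R\sim2\sqrt d$. Let $X=\Pi Z$, where $\Pi$ has rank at most $\epsilon^2d^2$. Each of $EXX^{\mathsf T}$ and $EX^{\mathsf T}X$ has at most $\epsilon d$ eigenvalues exceeding $\epsilon d$. Split $X$ into four blocks according to these two eigenspaces and their complements.

By Jensen's inequality and the usual bounds for rectangular normal matrices, the small diagonal block has expected norm at most $2\sqrt{\epsilon d}$. The two off-diagonal blocks together have norm equal to the larger of their norms, with expectation at most $(1+\sqrt\epsilon+o(1))\sqrt d$.

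For the remaining block $X_0$ we use the bound of Bandeira, Boedihardjo and van Handel [19] for centered normal matrices,

$$E\|X_0\|\le C\big(\sigma+v\log^{3/2}d\big).$$

Here $\sigma^2=\max(\|EX_0X_0^{\mathsf T}\|,\|EX_0^{\mathsf T}X_0\|)\le\epsilon d$, and $v^2\le1$ is the norm of the covariance matrix of the entries. Altogether $E\|X\|\le(1+C\sqrt\epsilon+o(1))\sqrt d$.

It follows that $Y$ is asymptotically minimax if and only if $\rho/d\to\infty$. By Theorem 5, for large $d$ some estimator has smaller risk than $Y$ at every matrix, and saves a fixed fraction of the risk whenever $|\theta|\le d$.

**7. Multinomial estimation problems.** We first consider the local problem. Fix a vector $p$ of positive cell probabilities. On the space of vectors $\theta$ with $\sum\theta_i=0$, put $|\theta|^2=\sum\theta_i^2/p_i$. The standard normal law on this space has covariance matrix $\operatorname{diag}(p)-pp^{\mathsf T}$. Let $\omega$ be a power of a norm on it.

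Suppose that $n$ observations are taken with cell probabilities $p+\theta/\sqrt n$, where $|\theta|\le\rho$. The loss is $\omega$ evaluated at $\sqrt n$ times the error. Let $e_n$ be the minimax risk divided by the maximum risk of the vector of observed frequencies.

COROLLARY 7. *For fixed $p$, $\omega$ and $\rho$, we have $e_n\to M(\rho)/R$ as $n\to\infty$. Thus $1-\lim e_n$ obeys both bounds in (4.1), with constants independent of $p$, of the norm and of the number of cells.*

PROOF. Spread the normalized frequency vector uniformly over its lattice cell. This randomization is reversible. By the local limit theorem (see, for example, [20]), the resulting law tends in total variation to that of $\theta+Z$, uniformly on the ball. An estimate of $\theta$ whose norm exceeds $2\max_{|\theta|\le\rho}\|\theta\|$ may be replaced by zero without increasing the loss. Hence we may take the loss to be bounded, and the minimax risk tends to $M(\rho)$. The risk of the frequencies tends uniformly to $R$, since their normalized errors have bounded moments of all orders. This proves the corollary.

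One may ask whether the analogous statement holds when the cell probabilities are unrestricted and the number of cells grows with $n$. If the classical estimator is asymptotically minimax, must a subproblem with $o(n)$ cells be nearly as hard as the whole problem? The answer is no.

For a class $\mathcal F$ of functions on a finite set, let the loss in estimating a distribution $Q$ be

$$\|T-Q\|=\max_{f\in\mathcal F}|T(f)-Qf|,$$

where $Qf=\int f\,dQ$ and the $T(f)$ are arbitrary real estimates. Let $Q_n$ be the sample distribution.

THEOREM 7. *For every $n\ge2$ there are a finite set $\Omega$ and a class $\mathcal F$ of functions from $\Omega$ to $\{-1,0,1\}$ such that*

$$1-\frac3n\ \le\ \inf_T\sup_QE\|T-Q\|\ \le\ \sup_QE\|Q_n-Q\|\ \le\ 1+C\sqrt{\frac{\log n}n},\tag{7.1}$$

*with $C$ an absolute constant, while $E\|Q_n-Q\|\le\sqrt{k/n}$ for every $Q$ supported on $k$ points.*

PROOF. The last assertion follows from $|f|\le1$ and Schwarz's inequality.

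*Construction.* Put $r=n^3$ and $J=2r+2$. Let $\Omega$ have $m$ points, where $m\to\infty$ with $n$ fixed. Choose $\lceil m^{n+1/(2J)}\rceil$ subsets of size $r$, independently and uniformly, and call them blocks. With probability tending to one they have two properties.

(i) Any $j\le J$ of the blocks cover at least $j(r-n)$ points.

(ii) Among the pairs consisting of a block and an $n$-point subset of it, the fraction for which the subset lies in no other block is at most $1/n$.

Indeed, $j$ given blocks violate (i) only if at least $jn+1$ of their points repeat earlier ones. This has probability $O(m^{-jn-1})$, and there are $O(m^{jn+1/2})$ ways to choose the blocks. For (ii), each other block contains a given $n$-point set with probability of order $m^{-n}$. The probability that none does therefore tends to zero, and Markov's inequality applies.

Fix blocks satisfying (i) and (ii), and let

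$$\mathcal F=\{1_B-1_{B'}:\ B,\ B'\text{ distinct blocks with at least }n\text{ common points}\}.$$

*Lower bound.* Let $Q$ be uniform on a randomly chosen block. With probability at least $1-2/n$, the sample consists of $n$ distinct points lying in two or more blocks. The a posteriori distribution is then uniform on those blocks. By (i), two of them share at most $2n$ points, so their uniform distributions are at distance at least $2(1-2n/r)$. Averaging the triangle inequality over pairs shows that every estimate has a posteriori risk at least $1-2n/r$. This gives the first inequality of (7.1).

*Upper bound.* Suppose first that $Q$ is supported on a set $S$ of at most $r$ points. Call a block *rich* if it contains more than $n$ points of $S$. Any $r+1$ rich blocks would cover at most

$$r+(r+1)(r-n-1)<(r+1)(r-n)$$

points, contrary to (i). So there are at most $r$ rich blocks.

Call a pair of blocks *bad* if it defines a function in $\mathcal F$ which is nonzero at more than $n$ points of $S$. Any $r+1$ bad pairs with no block in common would cover at most

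$$r+(r+1)(2r-2n-1)<J(r-n)$$

points, again contrary to (i). Choose a maximal family of bad pairs with no block in common. Call its blocks, together with the rich blocks, *special*. There are at most $3r$ special blocks, and every bad pair contains one.

From any $f=1_B-1_{B'}$ in $\mathcal F$, remove the terms belonging to special blocks. What remains is bounded by one and is nonzero at no more than $n$ points of $S$. Consequently

$$\|Q_n-Q\|\le\sqrt n\,\Big(\sum_x(Q_n\{x\}-Q\{x\})^2\Big)^{1/2}+2\max_{B\text{ special}}|Q_n(B)-Q(B)|.$$

The first term has expectation at most one. By Hoeffding's bound, the second has expectation at most $\sqrt{2\log(6r)/n}$.

For general $Q$, extend the sample to $r$ observations, and let $Q'$ be their sample distribution. Jensen's inequality gives

$$(1-n/r)\,E\|Q_n-Q\|\le E\|Q_n-Q'\|.$$

Given $Q'$, the first $n$ observations are a sample without replacement from these $r$. They can be coupled with a sample with replacement so as to agree except with probability $n^2/r=1/n$. The loss is at most two, and $Q'$ has at most $r$ atoms. The preceding case therefore gives the last inequality of (7.1), and the proof is complete.
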